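# The cost of normalizing multiple extended-beta kernel density estimators with global bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple extended-beta kernel (MEBK) estimator does not integrate to one, so it is divided by its total mass before use. Somé, Kokonendji and Libengué Dobélé-Kpoka (2025) present this step as an improvement in mean integrated squared error. We determine how much it can gain and lose when one bandwidth vector is used for all observations.

Let $f$ be a $\mathscr C^2$ density on a known box $\mathbb T_d$ that depends on all its variables. Let $\mathcal R(f)$ be the asymptotic ratio of the sample sizes that the normalized and unnormalized estimators need for equal risk, each being optimally tuned. We prove that $c_1\le \mathcal R(f)\le c_2(|\mathbb T_d|\int f^2)^{(d-1)/4}$, with positive constants depending only on $d$, and that the exponent is sharp. For $d=1$ the maximum of $\mathcal R$ is $(9/7)^{1/4}$, attained only at the symmetric PERT density.

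When $d\ge2$ and the box is estimated from the sample extremes, the rate itself can be lost. We construct smooth, bounded, heavy-tailed densities for which the unnormalized estimator has integrated squared error $O_{\mathbb P}(n^{-4/(d+5)})$, while the normalized one converges arbitrarily slowly, even with the best bandwidth vector for the sample.

## 1. Introduction and motivation

Beta kernels were introduced by Chen (1999) to remove boundary bias on the unit interval. Bouezmarni and Rombouts (2010) studied their products, and Libengué Dobélé-Kpoka and Kokonendji (2017) their extension to any compact interval. For minimax results, see Bertin and Klutchnikoff (2011) and Bertin et al. (2023). Somé et al. (2025) propose the product of extended-beta kernels, on a known or estimated box, as an estimator for both bounded and unbounded supports.

Such an estimator $\widehat f_n$ has a random total mass $C_n$. The usual remedy is to take $\widetilde f_n=\widehat f_n/C_n$, the macro-beta estimator of Gouriéroux and Monfort (2006). The way this division changes the leading bias is familiar from bias-corrected estimators; see Jones et al. (1995) and Hirukawa (2010). Hallberg Szabadváry (2026) shows that the mass of Chen's modified estimator approaches one at the rate of the bandwidth.

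The closest comparison of risks is Proposition 3.6 of Somé et al. (2025), which adapts a result of Esstafa et al. (2023). Under conditions on the bandwidths, it states that for each $\varepsilon>0$ and all large $n$,

$$\mathbb E\int(\widetilde f_n-f)^2<\mathbb E\int(\widehat f_n-f)^2+\varepsilon. \tag{1}$$

This is interpreted there as a global superiority of $\widetilde f_n$. However, both risks tend to zero, so (1) does not rank them. Can $\varepsilon$ be removed? Can it be replaced by a multiplicative constant? Is the rate of convergence at least preserved?

We answer these three questions for global bandwidth vectors.

- The term $\varepsilon$ cannot be removed. Normalization strictly increases the leading term of the risk at every $\mathscr C^2$ density that vanishes on the boundary of the box.
- For optimally tuned estimators of $\mathscr C^2$ densities, a universal asymptotic constant exists only when $d=1$. We find its best value, and the exact order of the worst loss in every dimension. The gain is bounded in each fixed dimension.
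- For $d\ge2$ and an estimated box, normalization can turn a polynomial rate into an arbitrarily slow one, at a fixed smooth density with unbounded support.

To our knowledge, these sharp bounds and the separation of rates are new. The mechanism behind the multivariate results is that $C_n-1$ is governed by the probability near the faces of the box, while division by $C_n$ spreads this error in proportion to $f$. When $d\geq2$, these two quantities can be controlled by different parts of the distribution.

Section 2 recalls the estimators. Section 3 gives the results for a known box, and Section 4 treats an estimated box. Section 5 evaluates the cost for four test densities of Somé et al. (2025), and Section 6 concludes. All proofs are in the Appendix, Section 7.

## 2. Normalized and unnormalized MEBK estimators

For $x,u\in[0,1]$ and $h>0$, let

$$k_h(x,u)=\frac{u^{x/h}(1-u)^{(1-x)/h}}{B\{1+x/h,\,1+(1-x)/h\}},\qquad m_h(u)=\int_0^1k_h(x,u)\,dx,\qquad v(x)=x(1-x).$$

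The extended-beta kernel on $[a,b]$ is

$$EB_{x,h,a,b}(u)=\frac1{b-a}\,k_h\Big(\frac{x-a}{b-a},\frac{u-a}{b-a}\Big).$$

Let $\mathbf X_1,\dots,\mathbf X_n$ be iid with density $f$. Given a box $\mathbb T_d=\prod_{j}[a_j,b_j]$ containing the sample and $\boldsymbol h\in(0,\infty)^d$, define on $\mathbb T_d$

$$\widehat f_n(\boldsymbol x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dEB_{x_j,h_j,a_j,b_j}(X_{ij}),\qquad C_n=\int_{\mathbb T_d}\widehat f_n,\qquad \widetilde f_n=\frac{\widehat f_n}{C_n}.$$

Both estimators are zero outside $\mathbb T_d$. We write $K(\boldsymbol x,\boldsymbol u)$ for the product kernel, $Kg=\int_{\mathbb T_d} K(\cdot,\boldsymbol u)g(\boldsymbol u)\,d\boldsymbol u$, and $\|\cdot\|$ for the $L^2$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 2.1.** *Let $0<h\le1/2$ and $x,u\in(0,1)$.*

*(i) If $Z$ has density $k_h(x,\cdot)$, then, uniformly in $x$,*
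$$\mathbb EZ-x=\frac{h(1-2x)}{1+2h},\qquad \mathbb E(Z-x)^2=hv(x)+O(h^2),\qquad \mathbb E(Z-x)^4=O(h^2).$$

*(ii) One has*
$$k_h(x,u)\le C\min\{h^{-1},(hv(x))^{-1/2}\}\,e^{-(\sqrt x-\sqrt u)^2/h}.$$
*For fixed $x$, $\int_0^1 k_h(x,u)^2du\sim\{4\pi hv(x)\}^{-1/2}$ as $h\to0$.*

*(iii) One has $m_h(u)=(1+h)\{1-\rho_h(u)-\rho_h(1-u)\}$, where $0\le\rho_h(u)\le e^{-u/h}$, and $\rho_h(u)\ge c$ if $u\le2h\le1/2$. Moreover, $1/m_h(u)\le8\log\{1/v(u)\}$.*

## 3. Main properties on a known support

A coordinatewise affine map multiplies both risks by the same factor, so we take $\mathbb T_d=[0,1]^d$. Put

$$L_jf=\tfrac12v(x_j)\,\partial_j^2f+(1-2x_j)\,\partial_jf,\qquad \mathcal L_{\boldsymbol h}=\sum_{j=1}^dh_jL_j,\qquad\lambda_j=\int L_jf.$$

The following lemma limits the cancellations that can occur in the bias. Its constants do not depend on $\boldsymbol h$.

**Lemma 3.1.** *There is a constant $C$, depending only on $d$, such that for all $f\in\mathscr C^2(\mathbb T_d)$ and $\boldsymbol h\in(0,\infty)^d$:*

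*(i) $\sum_jh_j\|L_jf\|\le C\|\mathcal L_{\boldsymbol h}f\|$;*

*(ii) if $f\ge0$, then $|\mu|\,\|f\|\le C\|\mathcal L_{\boldsymbol h}f-\mu f\|$ for every $\mu\in\mathbb R$.*

We use three assumptions. The first two are those of Somé et al. (2025).

- **(a1)** The density $f$ belongs to $\mathscr C^2(\mathbb T_d)$.
- **(a2)** The bandwidths are deterministic, each $h_j\to0$, and $n\prod_jh_j^{1/2}\to\infty$.
- **(a3)** None of $\partial_1f,\dots,\partial_df$ vanishes identically.

Define

$$Q(\boldsymbol h)=\|\mathcal L_{\boldsymbol h}f\|^2,\qquad\widetilde Q(\boldsymbol h)=\Big\|\mathcal L_{\boldsymbol h}f-f\sum_jh_j\lambda_j\Big\|^2,\qquad V=\int f(\boldsymbol x)\prod_j\{4\pi v(x_j)\}^{-1/2}d\boldsymbol x.$$

Let $q$ and $\widetilde q$ be the infima of $Q$ and $\widetilde Q$ over positive vectors with $\prod_jh_j=1$.

**Proposition 3.2.** *Under (a1)–(a3),*

$$\mathbb E\|\widehat f_n-f\|^2\sim Q(\boldsymbol h)+\frac V{n\prod_jh_j^{1/2}},\qquad\mathbb E\|\widetilde f_n-f\|^2\sim\widetilde Q(\boldsymbol h)+\frac V{n\prod_jh_j^{1/2}}.$$

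*The infima $q$ and $\widetilde q$ are positive and attained. The asymptotically smallest risks under (a2) are $\kappa_dq^{d/(d+4)}(V/n)^{4/(d+4)}$ and $\kappa_d\widetilde q^{\,d/(d+4)}(V/n)^{4/(d+4)}$, where $\kappa_d$ depends only on $d$.*

Thus, when each estimator has its own optimal bandwidths, $\widetilde f$ asymptotically needs $\mathcal R(f)\,n$ observations to match $\widehat f_n$, where

$$\mathcal R(f)=(\widetilde q/q)^{d/4}.$$

We call $\mathcal R(f)$ the *cost of normalization*.

**Proposition 3.3.** *If $f$ satisfies (a1) and vanishes on the boundary of $\mathbb T_d$, then*

$$\widetilde Q(\boldsymbol h)-Q(\boldsymbol h)=\Big(\sum_jh_j\Big)\sum_jh_j\int v(x_j)(\partial_jf)^2>0,$$

*and $\mathcal R(f)>1$.*

For such densities and bandwidths of order $n^{-2/(d+4)}$, the term $\varepsilon$ in (1) therefore cannot be replaced by $o(n^{-4/(d+4)})$.

The size of the cost is governed by $M(f)=|\mathbb T_d|\int f^2\ge1$. This quantity is invariant under coordinatewise affine maps, and it is large when $f$ is concentrated in a small part of its box.

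**Theorem 3.4.** *For every $d\ge1$ there are $c_1,c_2>0$, depending only on $d$, with the following properties.*

*(i) Every density satisfying (a1) and (a3) obeys*
$$c_1\le\mathcal R(f)\le c_2\,M(f)^{(d-1)/4}.$$

*(ii) For every $M\ge2$, some polynomial density satisfying (a3) has $M(f)\le M$ and $\mathcal R(f)\ge c_1M^{(d-1)/4}$.*

The cost is therefore bounded if and only if $d=1$. In that case its maximum can be found exactly.

**Theorem 3.5.** *Let $d=1$. Every nonuniform density $f\in\mathscr C^2[0,1]$ satisfies*

$$\mathcal R(f)\le(9/7)^{1/4}=1.0648\ldots$$

*Equality holds if and only if $f(x)=30x^2(1-x)^2$, the classical symmetric PERT density.*

## 4. Arbitrarily slow convergence on an estimated support

For a density on $\mathbb R^d$, we now compute both estimators on the box

$$\widehat{\mathbb T}_d=\prod_{j=1}^d\,[X_{(1)j}-\theta h_j,\;X_{(n)j}+\theta h_j],\qquad\theta\in\{0,1\}, \tag{2}$$

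where $X_{(1)j}$ and $X_{(n)j}$ are the extremes of the $j$th coordinate. The value $\theta=1$ gives the box of Remark 4.3 in Somé et al. (2025), with a global bandwidth vector. The value $\theta=0$ gives the sample range. Norms are taken over $\mathbb R^d$.

**Theorem 4.1.** *Let $d\ge2$, and let $(\varepsilon_n)$ be any positive sequence tending to zero. There is a $\mathscr C^\infty$ density $f$ on $\mathbb R^d$, bounded and square integrable together with all its derivatives, for which the estimators on (2) satisfy the following.*

*(i) With $h_j=n^{-2/(d+5)}/\max\{1,X_{(n)j}-X_{(1)j}\}$,*
$$\|\widehat f_n-f\|^2=O_{\mathbb P}\big(n^{-4/(d+5)}\big).$$

*(ii) Almost surely, for all sufficiently large $n$,*
$$\inf_{\boldsymbol h\in(0,\infty)^d}\|\widetilde f_n-f\|^2\ge\varepsilon_n.$$

The infimum in (ii) is taken separately for each sample. It therefore covers cross-validation and every other selector of a global bandwidth vector, including one that knows $f$.

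**Remark 4.2.** The density constructed is bounded, but one of its marginals is not. Some unbounded marginal is necessary. If all marginals are bounded, the bandwidths in (i) give $C_n-1=O_{\mathbb P}(n^{-2/(d+5)})$, so $\widetilde f_n$ inherits the rate in (i) from $\widehat f_n$. In particular, the theorem is false for $d=1$.

## 5. Illustrative examples

After rescaling to the unit cube, Scenarios A and B of Somé et al. (2025) are $f_A(x)=5x^4$ and $f_B(x)=20x(1-x)^3$. Scenarios E and I are products of two and five copies of $f_B$. For a product of $d$ copies, direct integration gives

$$\frac{Q(\boldsymbol h)}{\|f\|^2}=\frac{62}5\sum_jh_j^2+\frac14\sum_{j\ne k}h_jh_k,\qquad\frac{\widetilde Q(\boldsymbol h)-Q(\boldsymbol h)}{\|f\|^2}=2\Big(\sum_jh_j\Big)^2.$$

By the arithmetic–geometric mean inequality, equal bandwidths are optimal for both estimators. Hence $\widetilde q/q=(243+45d)/(243+5d)$.

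*Table 1. Cost of normalization with asymptotically optimal global bandwidths.*

| Scenario | $d$ | $\widetilde q/q$ | $\mathcal R(f)$ |
|---|---|---|---|
| A | 1 | 25/67 | 0.78 |
| B | 1 | 36/31 | 1.04 |
| E | 2 | 333/253 | 1.15 |
| I | 5 | 117/67 | 2.01 |

Normalization helps in Scenario A. In Scenario I, it is asymptotically as costly as discarding half of the sample.

## 6. Concluding remarks

For smooth nonuniform densities on an interval, dividing an optimally tuned MEBK estimator by its mass asymptotically requires less than 6.5% more observations. In higher dimensions there is no such bound, and on an estimated box the rate can be lost entirely.

The loss comes from the division, and not from requiring the estimate to be a density. The $L^2$ projection of $\widehat f_n$ onto the densities on the box has the form $(\widehat f_n-\zeta)_+$ for a real number $\zeta$; see Gajek (1986) and Glad et al. (2003). It never increases the distance to a density on that box. It also keeps the rate in Theorem 4.1(i), because $f$ is within $O_{\mathbb P}(n^{-1/2})$ of its conditional density on $\widehat{\mathbb T}_d$.

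Our results do not cover bandwidths that vary with the observation, such as the Bayesian adaptive ones. Those of Section 3 are asymptotic for fixed $f$, and we have not determined the best values of $c_1$ and $c_2$. The example in Section 4 has very heavy tails in one coordinate.

## 7. Appendix: Proofs

We first record some univariate identities. Let $Lu=\frac12vu''+v'u'$ and $D(u)=\int v|u'|^2$, where $u\in\mathscr C^2[0,1]$ may be complex. Since $2Lu=(vu')'+v'u'$, $2vLu=(v^2u')'$ and $v'^2=1-4v$, integration by parts gives

$$\int Lu=\int u-\frac{u(0)+u(1)}2,\qquad\int vLu=0, \tag{3}$$

$$2\,\mathrm{Re}\langle Lu,u\rangle=\|u\|^2-D(u)-\frac{|u(0)|^2+|u(1)|^2}2,\qquad2\,|\mathrm{Im}\langle Lu,u\rangle|\le\int|u'u|, \tag{4}$$

$$4\|Lu\|^2=\int v^2|u''|^2+\int(2-4v)|u'|^2\ge\|u'\|^2. \tag{5}$$

Let $p_k$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy

$$D(u)=\sum_{k\ge0}k(k+1)|\langle u,p_k\rangle|^2,\qquad\|p_k\|_\infty^2=2k+1. \tag{6}$$

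### Proof of Lemma 2.1

Part (i) follows from the moments of the beta law, and the last assertion of (ii) is in Chen (1999).

Put $N=1/h$. Since $\Gamma(1+t)\asymp(1+t)^{1/2}t^te^{-t}$ for $t\ge0$, we have $k_h(x,x)\le CN^{3/2}\{N+N^2v(x)\}^{-1/2}$. Also $k_h(x,u)/k_h(x,x)=e^{-N\,\mathrm{KL}(x,u)}$, where the Bernoulli divergence satisfies $\mathrm{KL}(x,u)\ge(\sqrt x-\sqrt u)^2$. This proves (ii).

For (iii), let $B_t$ have the beta law with parameters $(t,N+1-t)$, and put $F(t)=\mathbb P(B_t\le u)$. For $0<t<N$,

$$F(t)-F(t+1)=\binom Ntu^t(1-u)^{N-t}=\frac{k_h(t/N,u)}{N+1},$$

because both sides vanish at $u=0$ and have the same derivative in $u$. This identity underlies the continuous binomial law; see Ilienko (2013). Integrating in $t$ gives

$$m_h(u)=(1+h)\Big\{\int_0^1F-\int_N^{N+1}F\Big\}.$$

As $B_{N+1-t}$ has the law of $1-B_t$, this is the stated formula with $\rho_h(u)=\int_0^1\mathbb P(B_t>u)\,dt$.

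The variables $B_t$ increase stochastically with $t$, so $\rho_h(u)\le(1-u)^N\le e^{-u/h}$. If $u\le2h\le1/2$, then $\rho_h(u)\ge\frac12\mathbb P(NB_{1/2}>2)$. This probability is positive and continuous for $N\ge4$, and has a positive limit.

For the last bound, assume $u\le1/2$ by symmetry. If $u\ge h$, then $m_h(u)\ge1-2/e$. If $u<h$, then $\binom Nt\ge1$ gives

$$m_h(u)\ge(1-h)^N\int_0^1u^t\,dt\ge\frac1{8\log(1/u)}.\qquad\square$$

### Proof of Lemma 3.1

By approximation in $\mathscr C^2$, we may assume that $f$ is a polynomial, and in (ii) that it is strictly positive on the cube. Let $\mathcal P$ be the space of univariate complex polynomials up to a fixed degree, with $f\in\mathcal P^{\otimes d}$. No constant below depends on this degree.

*Step 1: an equivalent norm.* For $w\in\mathcal P$, put $w^\circ=w-\int w$ and

$$\|w\|_*^2=\|w^\circ\|^2+\Big|\int6vw\Big|^2.$$

This Hilbert norm is equivalent to $\|\cdot\|$, with absolute constants. It makes the constants orthogonal to $\mathcal P_0=\{w:\int vw=0\}$, and $L$ maps $\mathcal P$ into $\mathcal P_0$. By (3), (4) and (6),

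$$\mathrm{Re}\langle Lw,w\rangle_*=\mathrm{Re}\langle Lw^\circ,w^\circ\rangle\le-\tfrac14D(w)\le-\tfrac12\|w^\circ\|^2. \tag{7}$$

Hence $e^{tL}$ is a $*$-contraction for $t\ge0$, and it decays exponentially on $\mathcal P_0$. Taking tensor products and returning to the $L^2$ norm gives

$$\|e^{t\mathcal L_{\boldsymbol h}}\|\le C\qquad\text{for all }t\ge0\text{ and all }\boldsymbol h. \tag{8}$$

*Step 2: a resolvent bound.* We claim that, on $\mathcal P_0$,

$$\sup_{\xi\in\mathbb R}\|L(L-i\xi)^{-1}\|_*\le C. \tag{9}$$

Take $\xi\ne0$ and $w\in\mathcal P_0$ with $\|w\|_*=1$. Put $u=w^\circ$, so that $\|u\|=1$, and let $\epsilon=\|(L-i\xi)w\|_*/|\xi|$. It suffices to bound $\epsilon$ from below, so assume $\epsilon\le1$.

By (7), $2\le D(u)\le4\epsilon|\xi|$. By (5), $\|u'\|\le C\|Lw\|_*\le C|\xi|$. Hence $\|u\|_\infty^2\le1+2\|u'\|\le C|\xi|$.

Now take imaginary parts in $\langle(L-i\xi)w,w\rangle_*=\langle Lu,u\rangle-i\xi$. Splitting off the set $\{v<\eta\}$, whose length is at most $4\eta$, we get

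$$2(1-\epsilon)|\xi|\le\int|u'u|\le\{D(u)/\eta\}^{1/2}+2\eta^{1/2}\|u\|_\infty\|u'\|.$$

With $\eta=\epsilon^{1/2}/|\xi|$, the right side is at most $C\epsilon^{1/4}|\xi|$. Thus $\epsilon\ge c$, which proves (9).

*Step 3: proof of (i).* We use a classical Hilbert space argument for maximal regularity, in the spirit of de Simon (1964). Give tensor products the $*$-norm, and put $\mathcal B=\sum_{j\ge2}(h_j/h_1)L_j$.

By Sz.-Nagy's theorem, every strongly continuous contraction semigroup on a Hilbert space is the compression of a unitary group $e^{itH}$ on a larger space (Sz.-Nagy and Foias, 1970, Chapter I). We apply this to $e^{t\mathcal B}$. On $\mathcal P_0\otimes\mathcal P^{\otimes(d-1)}$,

$$-L_1(L_1+\mathcal B)^{-1}=\int_0^\infty Le^{tL}\otimes e^{t\mathcal B}\,dt.$$

This operator is a compression of $\int_0^\infty Le^{tL}\otimes e^{itH}dt$. By the spectral theorem for $H$, its norm is at most the supremum in (9).

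The orthogonal complement $1\otimes\mathcal P^{\otimes(d-1)}$ is also invariant, and $L_1$ vanishes on it. Therefore $h_1\|L_1f\|\le C\|\mathcal L_{\boldsymbol h}f\|$. The same argument applies to each coordinate.

*Step 4: proof of (ii).* Put $P_t=e^{t\mathcal L_{\boldsymbol h}}$ and $r=\mathcal L_{\boldsymbol h}f-\mu f$. Then

$$e^{-\mu t}P_tf=f+\int_0^te^{-\mu s}P_sr\,ds.$$

If $\mu>0$, let $t\to\infty$ and use (8). If $\mu<0$, rescale $\boldsymbol h$ so that $\mu=-1$. Then

$$\|P_tf-e^{-t}f\|\le C\|r\|\qquad(t\ge0). \tag{10}$$

Under $x=(1-\cos\vartheta)/2$, the operator $2L$ becomes $\partial_\vartheta^2+3\cot\vartheta\,\partial_\vartheta$, the radial Laplacian of the unit sphere $S^4$. So $P_tf$ lifts to a positive solution of the heat equation on a product of $d$ four-dimensional spheres, with radii $(2/h_j)^{1/2}$.

Li and Yau (1986) proved that a positive solution $U$ of the heat equation on a closed $m$-dimensional manifold with nonnegative Ricci curvature satisfies $\partial_t\log U\ge-m/(2t)$. Here $m=4d$, so $0\le P_1f\le T^{2d}P_Tf$ pointwise for $T\ge1$. Together with (10), this gives

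$$e^{-1}\|f\|-C\|r\|\le T^{2d}\big(e^{-T}\|f\|+C\|r\|\big).$$

Choosing $T$ with $T^{2d}e^{-T}\le1/(2e)$ completes the proof. $\square$

### Proof of Proposition 3.2

Lemma 3.1 and the triangle inequality give, with constants depending only on $d$,

$$Q(\boldsymbol h)^{1/2}\asymp\sum_jh_j\|L_jf\|,\qquad\widetilde Q(\boldsymbol h)^{1/2}\asymp\sum_jh_j\|L_jf\|+\Big|\sum_jh_j\lambda_j\Big|\,\|f\|. \tag{11}$$

By (5) and (a3), each $\|L_jf\|$ is positive. For fixed $f$, both $Q$ and $\widetilde Q$ are thus of exact order $|\boldsymbol h|^2$. In particular, $q$ and $\widetilde q$ are positive and attained.

Taylor's formula and Lemma 2.1(i) give $Kf-f=\mathcal L_{\boldsymbol h}f+o(|\boldsymbol h|)$ uniformly on the cube. Next, $k_h(x,\cdot)^2$ is proportional to $k_{h/2}(x,\cdot)$. Lemma 2.1(ii) and dominated convergence therefore give

$$\mathbb E\|K(\cdot,\mathbf X_1)\|^2\sim V\prod_jh_j^{-1/2}.$$

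This proves the first equivalence.

Put $m(\boldsymbol u)=\prod_jm_{h_j}(u_j)$ and

$$W=\widehat f_n-C_nf=\frac1n\sum_i\{K(\cdot,\mathbf X_i)-m(\mathbf X_i)f\}.$$

Its mean is $Kf-f\int Kf=\mathcal L_{\boldsymbol h}f-f\sum_jh_j\lambda_j+o(|\boldsymbol h|)$. Since $m$ is bounded, its integrated variance is equivalent to that of $\widehat f_n$. So $\mathbb E\|W\|^2$ is equivalent to the second expression in the proposition.

Now $\widetilde f_n-f=W/C_n$ and $C_n\le\prod_j(1+h_j)$, which gives the required lower bound. For the upper bound, fix $\epsilon\in(0,1)$. Since $\mathbb EC_n\to1$, Hoeffding's inequality gives $\mathbb P(C_n<1-\epsilon)\le e^{-c\epsilon^2n}$ for large $n$. By (a2) and Lemma 2.1, for large $n$,

$$\|\widetilde f_n\|_\infty\le\frac{Cn\prod_jh_j^{-1}}{m(\mathbf X_1)}\le Cn^3\prod_j\log\frac1{v(X_{1j})}.$$

The last product has finite moments of all orders, because $f$ is bounded. By the Cauchy–Schwarz inequality, the event $\{C_n<1-\epsilon\}$ contributes an exponentially small amount to the risk. Its complement contributes at most $(1-\epsilon)^{-2}\mathbb E\|W\|^2$. Letting $\epsilon\to0$ proves the second equivalence.

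Finally, put $t=(\prod_jh_j)^{1/d}$. Minimizing $qt^2+Vn^{-1}t^{-d/2}$ over $t$, and doing the same with $\widetilde q$, gives the optimal risks. The minimizers have order $n^{-2/(d+4)}$ and satisfy (a2). $\square$

### Proof of Proposition 3.3

Assumption (a3) holds automatically. Let $D_j=\int v(x_j)(\partial_jf)^2>0$. Applying (3) and (4) in the $j$th variable gives $\lambda_j=1$ and $2\langle L_jf,f\rangle=\|f\|^2-D_j$. With $\Lambda=\sum_jh_j$,

$$\widetilde Q-Q=\Lambda^2\|f\|^2-\Lambda\sum_jh_j(\|f\|^2-D_j)=\Lambda\sum_jh_jD_j.$$

Evaluating at a minimizer of $\widetilde Q$ shows that $\widetilde q>q$. $\square$

### Proof of Theorem 3.4

In this proof, constants depend only on $d$. Put $A_j=\|L_jf\|$.

(i) By (11), $\widetilde Q\ge cQ$, which gives the lower bound.

Write $M=\|f\|^2$. The arithmetic–geometric mean inequality and (11) give $q^{1/2}\asymp\prod_jA_j^{1/d}$. Taking $h_j$ proportional to $(A_j+|\lambda_j|\sqrt M)^{-1}$ in $\widetilde Q$, we obtain

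$$\mathcal R(f)^2\le C\prod_jr_j,\qquad r_j=1+|\lambda_j|\sqrt M/A_j.$$

We must show that $\prod_jr_j\le CM^{(d-1)/2}$. Since $|\lambda_j|\le A_j$, we always have $r_j\le2\sqrt M$. Two further estimates, in terms of $y_j=A_j/\sqrt M$, save one factor of $\sqrt M$.

First, let $f_j$ be the $j$th marginal density. Then $\|Lf_j\|\le A_j$, so $\|f_j'\|\le2A_j$ by (5). Every interval of length $\eta\le1$ contains a point where $f_j\le1/\eta$. Hence $\|f_j\|_\infty\le1/\eta+2A_j\sqrt\eta$. If $y_j\ge1$, take $\eta=A_j^{-2/3}$. Then (3) gives $|\lambda_j|\le CA_j^{2/3}$, so that

$$r_j\le1+C(M/y_j)^{1/3}\qquad\text{whenever }y_j\ge1. \tag{12}$$

Second, we use the frequency-splitting argument of Nash (1958). By (4), $\int v(x_j)(\partial_jf)^2\le M(1+2y_j)$. Expand $f$ in products of Legendre polynomials, and put $k_j=\lceil\{2d(1+2y_j)\}^{1/2}\rceil$. By (6), the terms with $j$th index at least $k_j$ contribute at most $M/(2d)$ to $\|f\|^2$. Since $f$ is a density, the squared coefficient with index $\boldsymbol\ell$ is at most $\prod_j(2\ell_j+1)$. Summing over the indices with $\ell_j<k_j$ for all $j$ gives

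$$M\le2\prod_jk_j^2\le C\prod_j(1+y_j). \tag{13}$$

If some $y_j\ge M$, that $r_j$ is bounded by (12), and we are done. Otherwise let $J=\{j:y_j\ge1\}$. If $J$ is empty, (13) shows that $M$ is bounded, and we are again done. If $J$ is not empty, (12) and (13) give

$$\prod_{j\in J}r_j\le CM^{|J|/3}\prod_{j\in J}y_j^{-1/3}\le CM^{(|J|-1)/3}.$$

Each of the other $d-|J|$ factors is at most $2\sqrt M$. This proves (i).

(ii) For $k\ge1$, let $\beta_k=v^k/B(k+1,k+1)$ and

$$f^{(k)}(\boldsymbol x)=\frac1d\Big\{\sum_{j<d}\beta_1(x_j)+\beta_k(x_d)\Big\}.$$

Then $M(f^{(1)})\le6/5$, and $M(f^{(k)})\asymp\sqrt k$ by Stirling's formula. Given $M\ge2$, take the largest $k$ with $M(f^{(k)})\le M$. For this $k$, $\|f^{(k)}\|\asymp\sqrt M$.

By (3), every $\lambda_j$ equals $1/d$. For $j<d$, the number $A_j$ does not depend on $k$. Hence (11) and the arithmetic–geometric mean inequality give

$$\mathcal R(f^{(k)})^2\ge c\prod_{j=1}^d\Big(1+\frac{\|f^{(k)}\|}{dA_j}\Big)\ge cM^{(d-1)/2}.\qquad\square$$

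### Proof of Theorem 3.5

For real $g\in\mathscr C^1[0,1]$, define

$$\mathcal N(g)=\int v^2g'^2+\int(2-4v)g^2,\qquad\mathcal E(g)=\int vg^2.$$

Put $\lambda=\int Lf$, $\tau=\{f(0)+f(1)\}/2$, $\delta=\{f(1)-f(0)\}/2$ and $M=\|f\|^2$. Then $\tau=1-\lambda$ by (3), and $|\delta|\le\tau$ because $f\ge0$. By (4),

$$\Delta:=\|Lf-\lambda f\|^2-\|Lf\|^2=\lambda\{\mathcal E(f')+\delta^2-\tau(M-\tau)\}. \tag{14}$$

By (5), $\widetilde q/q=1+4\Delta/\mathcal N(f')$. We must therefore show that $\mathcal N(f')\ge14\Delta$ and identify the case of equality.

*Step 1: the case $\lambda\le0$.* Here $\tau\ge1$. Let $\gamma_k=\langle f,p_k\rangle^2$ and $S_k=\sum_{i<k}\gamma_i$. By (6), $S_k\le k^2$, and so

$$M^2=\sum_k\gamma_k(S_k+S_{k+1})\le\sum_k\gamma_k\{2k(k+1)+1\}=2\mathcal E(f')+M.$$

If $M\ge2$, then $\tau(M-\tau)\le M^2/4\le\mathcal E(f')$. If $M\le2$, then $\tau(M-\tau)\le M-1\le\mathcal E(f')$ by (6). In both cases $\Delta\le0$, so the required inequality is strict.

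*Step 2: spectral estimates.* For a polynomial $p$, integration by parts gives

$$\mathcal N(vp)=\int v^4p'^2+6\int v^3p^2,\qquad\mathcal E(vp)=\int v^3p^2.$$

The Jacobi polynomials $J_k$ for the weight $v^3$ satisfy $-(v^4J_k')'=k(k+7)v^3J_k$. Thus the functions $vJ_k$ are orthogonal for both forms, with ratios

$$\mathcal N/\mathcal E=6+k(k+7)=6,\ 14,\ 24,\ \dots$$

Their span is $\mathcal N$-dense in $\mathscr C^1[0,1]$. Indeed, smoothly cutting $g$ off within distance $\eta$ of the endpoints leaves an error with $\mathcal N=O(\eta)$. After this cutoff, $g/v$ can be approximated by polynomials in $\mathscr C^1$.

Write $f'=g_o+g_e$ for the odd and even parts about $1/2$. Both forms split accordingly, and $vJ_k$ has the parity of $k$. We claim that

$$\mathcal N(g_o)\ge14\,\mathcal E(g_o),\qquad\mathcal N(g_o)\ge24\lambda^2, \tag{15}$$

$$\mathcal N(g_e)\ge4\delta^2,\qquad\mathcal N(g_e)\ge6\,\mathcal E(g_e),\qquad\mathcal N(g_e)\ge14\,\mathcal E(g_e)-28\delta^2. \tag{16}$$

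The first inequality of (15) and the second of (16) follow from the ratios above. Equality in the former requires $g_o$ to be proportional to $vv'$.

For the second inequality of (15), let $f_e$ be the even part of $f$. By (3), $\lambda=\int(1-5v)Lf_e$. Since $\|1-5v\|^2=1/6$ and $4\|Lf_e\|^2=\mathcal N(g_o)$, the inequality follows.

Next, $\int(2-4v)^{-1}=\pi/4$, so every $g$ satisfies

$$\Big(\int g\Big)^2\le\frac\pi4\,\mathcal N(g). \tag{17}$$

As $\int g_e=2\delta$, this gives the first inequality of (16).

For the third, write $g_e=\alpha v+r$, with $r$ orthogonal to $v$ for both forms, and put $y=\int r$. Then $\mathcal N(r)\ge24\,\mathcal E(r)$ and $\alpha=6(2\delta-y)$. Also $\mathcal E(v)=1/140$ and $(\int v)^2/\mathcal N(v)=35/54$. Maximizing $(\int g)^2/\mathcal N(g)$ over the span of $v$ and $r$, we deduce from (17) that

$$y^2\le\Big(\frac\pi4-\frac{35}{54}\Big)\mathcal N(r)\le\frac{\mathcal N(r)}7.$$

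Consequently,

$$\mathcal N(g_e)-14\,\mathcal E(g_e)\ge\frac5{12}\mathcal N(r)-\frac{72}{35}(2\delta-y)^2\ge\frac{35}{12}y^2-\frac{72}{35}(2\delta-y)^2\ge-\frac{10080}{361}\,\delta^2.$$

Since $10080/361<28$, this proves (16). When $\delta=0$, the same argument gives the lower bound $(\frac5{12}-\frac{72}{245})\mathcal N(r)$. Equality in the third inequality of (16) then forces $r=0$, and hence $g_e=0$.

*Step 3: the case $0<\lambda<1$.* By (15),

$$\mathcal N(g_o)-14\lambda\mathcal E(g_o)\ge\tau\mathcal N(g_o)\ge24\tau\lambda^2.$$

Convex combinations of the inequalities in (16) give

$$\mathcal N(g_e)-14\lambda\mathcal E(g_e)\ge\Phi(\lambda)\delta^2,\qquad\Phi(\lambda)=\begin{cases}4-28\lambda/3,&\lambda\le3/7,\\21-49\lambda,&\lambda\ge3/7.\end{cases}$$

Using (14), $M-\tau\ge\lambda$ and $\delta^2\le\tau^2$, we obtain

$$\mathcal N(f')-14\Delta\ge\tau\big[38\lambda^2-(1-\lambda)\{14\lambda-\Phi(\lambda)\}_+\big].$$

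The bracket equals $38\lambda^2$, $(184\lambda^2-82\lambda+12)/3$ or $101\lambda^2-84\lambda+21$, according to the value of $\lambda$. The last two polynomials have negative discriminants, so the bracket is strictly positive.

*Step 4: the case $\lambda=1$.* Now $\tau=\delta=0$ and $\Delta=\mathcal E(f')$. By (15) and (16), $\mathcal N(f')\ge14\Delta$. Equality holds exactly when $g_e=0$ and $g_o$ is proportional to $vv'$, that is, when $f=30v^2$. $\square$

### Proof of Theorem 4.1

*Construction.* Fix a $\mathscr C^\infty$ density $\phi$ on $\mathbb R$ supported in $[0,1]$, and let $\phi_I$ be its affine rescaling to an interval $I$. Put

$$g_k=\phi_{[0,2^{-k}]}\otimes\phi^{\otimes(d-2)}\otimes\phi_{[0,2^{k^2}]},\qquad f=\frac14\phi_{[3,4]}^{\otimes d}+\frac14\phi_{[6,7]}^{\otimes d}+\frac12\sum_{k\ge0}w_kg_k,$$

where $w_k>0$ and $\sum_kw_k=1$. A derivative of order $r$ of $g_k$ has sup norm and $L^2$ norm at most $C_r2^{k(r+1)-k^2/2}$. Hence $f$ has the stated regularity.

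Let $\pi_n=\mathbb P(X_{11}\le n^{-5})$. Since $\pi_n\ge\frac12\sum_{k\ge5\log_2n}w_k$, we can choose weights whose tail sums decrease so slowly that, for large $n$,

$$\pi_n\ge\max\big\{n^{-1/4},\ \{\log(1/\varepsilon_n)\}^{-1/2}\big\}. \tag{18}$$

Put $G=[3,4]^d$ and $G^+=[2,5]^d$. Then $\int_Gf=1/4$, and $f=0$ on $G^+\setminus G$. Let $\mathbb P_n$ be the empirical measure. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $n$,

$$X_{(1)j}\le1\ \text{ and }\ X_{(n)j}\ge6\ \text{ for all }j,\qquad\mathbb P_n(G)\ge\tfrac14-n^{-1/3},\qquad\mathbb P_n(x_1\le n^{-5})\ge\tfrac12\pi_n. \tag{19}$$

Denote the sides of (2) by $[a_j,b_j]$, and put $s_j=h_j(b_j-a_j)$. For $h\le1/2$ and $s=h(b-a)$, Lemma 2.1(ii) becomes

$$EB_{x,h,a,b}(u)\le C\min\Big\{\frac1s,\frac1{\sqrt{s\min(x-a,b-x)}}\Big\}\exp\Big\{-\frac{(\sqrt{x-a}-\sqrt{u-a})^2}s\Big\}. \tag{20}$$

The constants below depend only on $d$ and $\phi$.

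**Part (i).** Put $s=n^{-2/(d+5)}$. Let $S$ be the smallest box containing the sample, and let $p_S=\int_Sf$. Almost surely, at most $2d$ observations lie on $\partial S$. Condition on their indices and values. The remaining $n'\ge n-2d$ observations are then iid with density $f\mathbf 1_S/p_S$, and the kernel is fixed.

We may assume the first condition in (19), which depends only on $S$. It gives $a_j\in[-1,1]$ and $s\le s_j\le2s$. We bound the boundary observations, the conditional variance and the conditional bias in turn.

By (20) and Lemma 2.1(iii), $\|K(\cdot,\boldsymbol u)\|^2\le Cs^{-d}$. The observations on $\partial S$ therefore contribute a function of squared norm at most $Cn^{-2}s^{-d}\le Cs^2$.

Let $K_j$ be the univariate operator in coordinate $j$. For a univariate density $\psi$, we have $\int K_j\psi\le2$ and $K_j\psi\le\|\psi\|_\infty$. Hence (20) yields

$$\iint EB_{x,h_j,a_j,b_j}(u)^2\,\psi(u)\,du\,dx\le C\min\{s^{-1},\ s^{-1/2}(1+\|\psi\|_\infty)\}.$$

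In every component of $f$, all factors except the first are bounded by $\|\phi\|_\infty$. The conditional integrated variance is thus at most $C(np_S)^{-1}s^{-(d+1)/2}=Cs^2/p_S$.

The conditional mean of the interior terms is $\{n'/(np_S)\}K(f\mathbf 1_S)$. The marginal quantile transforms give $\mathbb E(1-p_S)\le2d/(n+1)$. Thus $n'/(np_S)=1+O_{\mathbb P}(1/n)$ and $\|f\mathbf 1_{S^c}\|^2=O_{\mathbb P}(1/n)$. By Jensen's inequality and Lemma 2.1(iii), each $K_j$ has norm at most $\sqrt2$ on $L^2$. Since $n^{-1/2}\le s$, it remains to prove

$$\|Kf-f\|_{L^2(\widehat{\mathbb T}_d)}\le Cs. \tag{21}$$

If $Z$ has density $EB_{x,h_j,a_j,b_j}$, Lemma 2.1(i) gives $|\mathbb EZ-x|\le2s$ and $\mathbb E(Z-x)^2\le Cs(x-a_j+s)$. Let $\psi\in\mathscr C^2(\mathbb R)$ be supported in $[0,Y]$, with $Y\ge1$. We use Taylor's formula for $x\le2Y$, and the Chebyshev bound $\mathbb P(Z\le Y)\le Cs/x$ for $x>2Y$. This gives, uniformly in $b_j$,

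$$\|K_j\psi-\psi\|_{L^2[a_j,b_j]}\le Cs\sqrt Y\,\big(Y^{-1}\|\psi\|_\infty+\|\psi'\|_\infty+Y\|\psi''\|_\infty\big).$$

The bound is $Cs8^k$ for the first factor of $g_k$. It is $Cs2^{-3k^2/2}$ for the last factor, whose norm is $\|\phi\|2^{-k^2/2}$. Replacing the factors one at a time, we get

$$\|Kg_k-g_k\|_{L^2(\widehat{\mathbb T}_d)}\le Cs\,8^k2^{-k^2/2}\le Cs.$$

The same bound $Cs$ holds for the other two components of $f$. Summing proves (21), and hence (i).

**Part (ii).** Fix a large $n$, a sample satisfying (19), and any $\boldsymbol h$. Put $\epsilon=\|\widetilde f_n-f\|$. We may assume that $\epsilon$ is below a small constant $\epsilon_0<1/8$, since otherwise there is nothing to prove.

*Step 1: all bandwidths are small.* As a function of $x$, the logarithm of $EB_{x,h_j,a_j,b_j}(u)$ is an affine function minus

$$\log\Gamma\{1+(x-a_j)/s_j\}+\log\Gamma\{1+(b_j-x)/s_j\}.$$

Since $(\log\Gamma)''(1+z)\le1/z$, its second derivative is at least $-2/s_j$ on $[2,5]$. If $u$ is an endpoint, the kernel is zero on $[2,5]$ and can be ignored. Let $\boldsymbol e_j$ be the $j$th unit vector. Applying the arithmetic–geometric mean inequality to each kernel and summing gives

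$$\widetilde f_n(\boldsymbol x+\boldsymbol e_j)+\widetilde f_n(\boldsymbol x-\boldsymbol e_j)\ge2e^{-1/s_j}\widetilde f_n(\boldsymbol x),\qquad\boldsymbol x\in G.$$

Integrate over $G$. As $f$ has no mass in $G\pm\boldsymbol e_j$, we get $\epsilon\ge e^{-1/s_j}(1/4-\epsilon)$. Therefore

$$5h_j\le s_j\le\omega:=\frac1{\log\{1/(8\epsilon)\}}\qquad\text{for all }j.$$

For small $\epsilon_0$, it follows that $h_j\le1/4$, $a_j\in[-1,1]$ and $b_1\le8$.

*Step 2: observations in $G$ keep their mass.* Let $u\in[3,4]$. By Lemma 2.1(iii), the function $x\mapsto EB_{x,h_j,a_j,b_j}(u)$ has integral at least $1-2e^{-2/s_j}$. By (20), its integral outside $[2,5]$ is at most $Cs_j$. Hence

$$\int_{G^+}\widehat f_n\ge(1-C\omega)\big(\tfrac14-n^{-1/3}\big). \tag{22}$$

In particular, $C_n\ge1/8$.

*Step 3: $s_1\ge n^{-5}$.* Let $G'$ be the set of $\boldsymbol x\in G$ with $|x_1-X_{i1}|>n^{-2}$ for every $i$. Then $\int_{G'}f\ge1/4-C/n$. If $s_1<n^{-5}$, then (20), $b_1-a_1\le9$ and $C_n\ge1/8$ give

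$$\int_{G'}\widetilde f_n\le Cs_1^{-1}\exp\{-n^{-4}/(36s_1)\}\le Cn^5e^{-n/36}.$$

For large $n$, this contradicts $\epsilon<1/8$.

*Step 4: normalization moves the lost mass into $G^+$.* By Step 3, an observation with $X_{i1}\le n^{-5}$ satisfies $X_{i1}-a_1\le s_1+h_1\le2s_1$. By Lemma 2.1(iii), its kernel has total mass at most $(1-c)(1+\omega)^d$. Every other kernel has mass at most $(1+\omega)^d$. Thus (19) gives

$$C_n\le(1+\omega)^d(1-c\pi_n/2).$$

Dividing (22) by this bound yields

$$\tfrac14+3^{d/2}\epsilon\ \ge\ \int_{G^+}\widetilde f_n\ \ge\ (1-C\omega)\big(\tfrac14-n^{-1/3}\big)(1+c\pi_n/2).$$

So $\pi_n\le C(\epsilon+\omega+n^{-1/3})$. Since $\epsilon\le\omega$ and $\pi_n\ge n^{-1/4}$, this implies $\pi_n\le C\omega$ for large $n$. By (18),

$$\epsilon^2\ge\frac1{64}e^{-2C/\pi_n}\ge\frac1{64}\exp\big\{-2C\sqrt{\log(1/\varepsilon_n)}\big\}\ge\varepsilon_n$$

for large $n$. None of the thresholds on $n$ depends on $\boldsymbol h$, which proves (ii). $\square$

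### Proof of Remark 4.2

With $s=n^{-2/(d+5)}$, we have $h_j\le s$ and $s_j\le2s$ for large $n$. By Lemma 2.1(iii), the mass of the kernel of $\mathbf X_i$ differs from one by at most

$$C\sum_j\big\{s+e^{-(X_{ij}-a_j)/(2s)}+e^{-(b_j-X_{ij})/(2s)}\big\}.$$

Condition as in the proof of Theorem 4.1(i). If the marginals are bounded, this expression has conditional mean $O(s/p_S)$ for each interior observation. The boundary observations contribute $O(1/n)$ to $C_n-1$. Hence $C_n-1=O_{\mathbb P}(s)$, and the claim follows from

$$\|\widetilde f_n-f\|\le\frac{\|\widehat f_n-f\|+|C_n-1|\,\|f\|}{C_n}.\qquad\square$$
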